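\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\calib}{\textsc{calib}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Self-Calibrating Active Learning on Trees and Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An active learner on an $n$-node graph with adversarial binary labels pays one unit per query and one unit per mistake. The right number of queries depends on the cutsize of the labeling, and the known optimal method for trees must be given a bound on it. We determine, on every graph, how much this information is worth. On trees it is worth only a constant factor, once the cutsize is at least two: a randomized algorithm with two rounds of queries and running time $O(n\log n)$ competes with every adaptive learner that is told the cutsize. Deterministic learners and one-round learners lose a factor $\Theta(n^{1/3})$ on the worst tree. On an arbitrary graph we characterize, up to a universal constant, all functions $h$ of the cutsize that can be guaranteed as a bound on the cost. Such a bound must be achievable when the cutsize is known, and the graph must have at most $h(0)$ disjoint node sets whose size exceeds $h$ of their cutsize. It follows that not knowing the cutsize costs a factor $\Theta(n^{1/3})$ on the worst graph, and $\Theta(n^{1/(d+3)})$ on the grid of dimension $d\ge2$.
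\end{abstract}

\section{Introduction}

In active node classification, a learner sees a graph, buys the labels of some nodes, and predicts the others. Prediction is possible when the labeling has a small cutsize, that is, when few edges join nodes with different labels. If queries and mistakes are both costly, the learner has to decide how many queries to ask as well as where to place them. The right number depends on the cutsize, which is hidden from the learner.

An example shows the difficulty. Take $\ell^2$ stars of $\ell$ nodes each, and join their centers to a root. The adversary labels $k\ge1$ whole stars $-1$ and all other nodes $+1$. If $k$ is constant, the learner should query the root only, and pay $O(\ell)$. If $k$ is about $\ell^2/2$, it should query all the centers, and pay $O(\ell^2)$. In either case the wrong decision multiplies the cost by about $\ell\approx n^{1/3}$. Suppose instead that the learner compares the root with $\ell$ random centers, and queries all the centers only if it sees a disagreement. Its expected cost is then $O(\min\{k\ell,\ell^2\})$ for every $k$. On which graphs can a learner calibrate itself in this way, and what does it lose on the others?

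The question arises from the work of Cesa-Bianchi, Gentile, Vitale and Zappella~\cite[Section~4.3]{cgvz}. They minimize queries plus mistakes on any tree, up to a constant factor, assuming that a bound on the cutsize is part of the input. We know of no later work that removes this assumption. Research on the label selection objective of Guillory and Bilmes~\cite{gb09}, including the recent algorithms for general graphs~\cite{clm,jmp}, takes the number of queries as given. The guarantees for the adaptive algorithms of~\cite{afshani,dnz} depend on the labeling being balanced. Outside graphs, Dimitrakakis and Savu-Krohn~\cite{ds} give Bayesian stopping rules for the same kind of cost, and Hanneke~\cite{hanneke} adapts to nested hypothesis classes under a given label budget. Balcan, Hanneke and Vaughan~\cite{bhv} show that verifying a classifier can take far more labels than finding it. This is also the obstacle here. Uniform validation needs about $n/b$ labels to detect $b$ mistakes, which in the example is $\ell^2$ labels for $b=\ell$.

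We first show that every tree allows self-calibration. Our algorithm is told nothing about the cutsize and asks two rounds of queries. For every $K\ge2$, its expected cost on labelings of cutsize at most $K$ is within a constant factor of the best worst-case cost of a learner that knows $K$. That learner may be randomized and fully adaptive, so the benchmark is also stronger than the one in~\cite{cgvz}. Both the random choices and the second round are necessary.

We then answer the question for all graphs. The extra cost of not knowing the cutsize turns out to be a packing number: the number of disjoint node sets that are large compared with their cutsize. The main step is a test that checks any proposed labeling with a number of queries proportional to this packing number. No constant is lost inside the argument of the cost bound, which matters because the optimal cost can jump by a polynomial factor when the cutsize grows by one.

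\section{Preliminaries and basic notation}

Let $G=(V,E)$ be a connected graph with $V=\{1,\dots,n\}$ and $n\ge2$. We identify a labeling with the set $Y\subseteq V$ of nodes labeled $-1$. The \textbf{cutsize} $\Phi(Y)$ of any $Y\subseteq V$ is the number of edges between $Y$ and $V\setminus Y$. We call these the cut edges.

A learner knows $G$, queries labels one at a time, and outputs a set $Z\subseteq V$. It may be randomized and adaptive. The labeling is fixed before the learner draws its random bits. The \textbf{cost} of a run is $q+m$, where $q$ is the number of queries and $m=|Y\sd Z|$ is the number of mistakes. A \textbf{one-round} learner chooses all its queries before seeing any label.

\begin{definition}
For an integer $K\ge0$, let $\opt(K)$ be the least integer $c$ such that some learner has cost at most $c$ with probability at least $3/4$ on each $Y$ with $\Phi(Y)\le K$.

A \textbf{profile} is a nondecreasing function $h:\{0,1,2,\dots\}\to[1,\infty)$. It is \textbf{attainable} if a single learner has cost at most $h(\Phi(Y))$ with probability at least $3/4$ on each $Y\subseteq V$.
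\end{definition}

We have $\opt(K)\le n$. Also $\opt(K)\ge1$, since the same random bits cannot give cost zero on both $\emptyset$ and $V$. Thus $\opt$ is a profile, but it may use a different learner for each $K$. Write $\opt_2(K)=\opt(\max\{K,2\})$. The \textbf{price of calibration} of $G$ is
\[
\rho(G)=\inf\{r\ge1 : r\cdot\opt_2 \text{ is attainable}\}.
\]
Remark~\ref{r:floor} explains why cutsizes $0$ and $1$ are treated as $2$. We have not tried to optimize constants.

\section{The self-calibrating algorithm}\label{s:algo}

In this section and the next, the graph is a tree $T$. For a nonempty $L\subseteq V$, let $T\setminus L$ be the forest left by deleting $L$. The \textbf{anchor} of $v$ with respect to $L$ is $v$ itself if $v\in L$. Otherwise it is the smallest node of $L$ adjacent to the component of $T\setminus L$ containing $v$. To \textbf{predict from} $L$ is to query $L$ and give each node the label of its anchor.

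Mistakes can then occur only in components incident to a cut edge, and an edge is incident to at most one component. So if all components have at most $s$ nodes, there are at most $s\,\Phi(Y)$ mistakes.

We obtain sets with small components by a bottom-up rule in the style of Kundu and Misra~\cite{km}. Root $T$ and fix an integer $0\le s<n$. Going from the leaves to the root, give each node a load equal to one plus the loads of its unselected children, and select it if its load exceeds $s$. Let $L(s)$ be the set of selected nodes and let $N(s)=|L(s)|$.

Every component of $T\setminus L(s)$ has at most $s$ nodes. Moreover, the selected nodes are the roots of $N(s)$ disjoint subtrees with more than $s$ nodes each. Hence no smaller set leaves only components of size at most $s$. In particular $N$ is nonincreasing and $N(s)\ge1$. Note that $L(0)=V$. Put
\[
\Sigma=\{0\}\cup\{2^i: i\ge0,\ 2^i<n\},
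\qquad
F(K)=\min_{s\in\Sigma}\bigl(N(s)+Ks\bigr).
\]
A learner that knows $K$ can predict from the best $L(s)$, so $\opt(K)\le F(K)$.

Our algorithm, \calib, prepares a sequence of \textbf{levels}. Let $s_0\in\Sigma$ minimize $N(s)+2s$, and let $b_j=2^jN(s_0)$. Let $s_j$ be the least $s\in\Sigma$ with $N(s)\le b_j$; for $j=0$ this agrees with the choice of $s_0$. Let $J$ be the first index with $s_J=0$. For $0\le j\le J$ define
\[
L_j=L(s_0)\cup\dots\cup L(s_j),
\]
so that $|L_j|\le2b_j$ and $L_J=V$. Write $a_j(v)$ for the anchor of $v$ with respect to $L_j$. For $j\ge1$ let
\[
D_j=\{v : a_j(v)\ne a_{j-1}(v)\}.
\]
None of these objects depends on the labels. The algorithm now runs as follows.

\begin{description}
\item[First round.] For each $j=1,\dots,J$, sample each $v\in D_j$ independently with probability $1/b_j$. For each sampled $v$, query $a_{j-1}(v)$ and $a_j(v)$. Level $j$ \textbf{fires} if one of its sampled nodes has two anchors with different labels.
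\item[Second round.] Predict from $L_j$, where $j$ is the highest level that fired, or $j=0$ if none did.
\end{description}

The first round measures only how much consecutive predictors differ. This is much cheaper than measuring their errors, because they can differ only on $D_j$. Sampling such differences at decreasing rates is the idea of multilevel Monte Carlo~\cite{giles}. Making a purchase when a random sample calls for it is the idea of the sample-and-augment algorithms of network design~\cite{gkr}.

\section{Analysis}

We prove that $F(K)=O(\opt(K))$ for $K\ge2$, and that the expected cost of \calib\ is at most $14F(\max\{\Phi(Y),2\})$. We then show that neither of its two resources can be dropped.

\subsection{Lower bounds}

The lower bound of~\cite{cgvz} is for a given query set. We need one that holds against randomized adaptive learners. The first lemma applies to any graph, and we use it again for grids.

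\begin{lemma}\label{l:many}
Suppose a graph has $t$ disjoint node sets, each of size at least $\sigma\ge1$ and cutsize at most $w$, where $1\le w\le K$. Then
$\opt(K)\ge2^{-9}\min\{t,\lfloor K/w\rfloor\sigma\}$.
\end{lemma}

\begin{proof}
As $\opt(K)\ge1$, we may assume $t\ge64$. Let $k=\min\{\lfloor K/w\rfloor,\lfloor t/64\rfloor\}$ and $g=\lfloor t/k\rfloor$. Then $g\ge64$ and $kg\ge t/2$. Form $k$ groups of $g$ sets. Choose one set from each group, uniformly and independently, and let $Y$ be the union of the chosen sets. Then $\Phi(Y)\le kw\le K$.

Let $c=\opt(K)$ and suppose $c<k\sigma/4$. Fix the random bits of an optimal learner so that its cost is at most $c$ with probability at least $3/4$ over $Y$. Stop it, with output $\emptyset$, if it tries to exceed $c$ queries.

Define its \emph{guess} in a group to be the first set having the largest fraction of its nodes in the output. Suppose a guess is wrong, and a fraction $p$ of the chosen set is in the output. Then the group contains at least $(1-p)\sigma+p\sigma=\sigma$ mistakes. Hence the expected number of correct guesses is at least $\frac34\cdot\frac34k$.

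Call a set \emph{probed} if it contains a query or is a guess, and regard the guesses as coming after the queries. At most $c+k$ sets are probed. So at most $4(c+k)/g$ groups contain more than $g/4$ probed sets.

Now fix a group and condition on the choices in the other groups. Until the chosen set is probed, the learner behaves as if this group had no chosen set. Thus the chosen set is among the first $\lfloor g/4\rfloor$ sets probed in the group with probability at most $1/4$. Since a correct guess is a probe of the chosen set,
\[
\frac{9k}{16}\le\frac k4+\frac{4(c+k)}{g}.
\]
This gives $c\ge5kg/64-k\ge kg/16\ge t/32$.

We have shown that $c\ge\min\{k\sigma/4,\,t/32\}$. The claim follows because $\lfloor t/64\rfloor\ge t/128$.
\end{proof}

\begin{theorem}\label{t:lower}
On every tree, $\opt(K)\ge2^{-13}F(K)$ for all $K\ge2$.
\end{theorem}

\begin{proof}
Let $s$ be the largest element of $\Sigma$ with $N(s)\ge Ks$; the value $0$ qualifies. Then $F(K)\le2N(s)$. Put $s'=\max\{1,2s\}$. If $s'\in\Sigma$, then $F(K)\le N(s')+Ks'\le2Ks'$. Otherwise $F(K)\le n\le s'$. In both cases
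\[
F(K)\le4\min\{N(s),K(s+1)\}.
\]
Extend the $N(s)$ disjoint subtrees with more than $s$ nodes to a partition of $T$ into $N(s)$ subtrees. Contracting the parts gives a tree, and at least half the nodes of a tree have degree at most two. So at least $N(s)/2$ parts have cutsize at most two. Apply Lemma~\ref{l:many} with $\sigma=s+1$ and $w=2$, and use $\lfloor K/2\rfloor\ge K/3$.
\end{proof}

\subsection{Upper bounds}

Fix a labeling $Y$. Let $\Delta_j\subseteq D_j$ be the set of nodes $v$ for which $a_{j-1}(v)$ and $a_j(v)$ have different labels.

\begin{lemma}\label{l:sums}
For $0\le i\le J$,
\[
\sum_{j>i}\frac{|D_j|}{b_j}\le2s_i
\qquad\text{and}\qquad
\sum_{j>i}|\Delta_j|\le2s_i\,\Phi(Y).
\]
\end{lemma}

\begin{proof}
The components of $T\setminus L_{j-1}$ have at most $s_{j-1}$ nodes. Anchors change only in the components that meet $L(s_j)$, and there are at most $b_j$ of these. So $|D_j|\le b_js_{j-1}$.

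Both anchors of a node in such a component lie in the component or are adjacent to it. If their labels differ, the component is incident to a cut edge. So $|\Delta_j|\le\Phi(Y)s_{j-1}$.

Finally, $D_j$ is empty unless $s_j<s_{j-1}$. Over the indices $j>i$ with $s_j<s_{j-1}$, the values $s_{j-1}$ are distinct powers of two not exceeding $s_i$. They sum to at most $2s_i$.
\end{proof}

The next lemma says that at each level \calib\ pays, up to a constant, the smaller of the price of that level and the number of predictions it changes.

\begin{lemma}\label{l:cost}
The expected cost of \calib\ is at most
$2F(2)+3\sum_{j=1}^J\min\{b_j,|\Delta_j|\}$.
\end{lemma}

\begin{proof}
Let $M$ denote the sum in the statement. By Lemma~\ref{l:sums}, the first round makes at most $4s_0$ queries in expectation. Level $j$ fires with probability at most $\min\{1,|\Delta_j|/b_j\}$, and $|L_j|\le2b_j$. So the second round makes at most $N(s_0)+2M$ queries in expectation.

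Suppose that the algorithm predicts from $L_i$ and errs on $v$. Since $a_J(v)=v$, we have $v\in\Delta_j$ for some $j>i$, and this level did not fire. Therefore
\[
\E[m]\le\sum_{j=1}^J|\Delta_j|\,e^{-|\Delta_j|/b_j}\le M.
\]
Add the three bounds and use $N(s_0)+4s_0\le2F(2)$.
\end{proof}

\begin{theorem}\label{t:tree}
On every tree and every labeling $Y$, with $K=\max\{\Phi(Y),2\}$, the cost of \calib\ satisfies
\[
\E[q+m]\le14F(K)=O\bigl(\opt(K)\bigr).
\]
In particular, the price of calibration of trees is bounded by a universal constant.
\end{theorem}

\begin{proof}
Let $s$ achieve the minimum in $F(K)$, and let $i$ be the least index with $b_i\ge N(s)$. Then $i\le J$ and $s_i\le s$. Also $\sum_{j=1}^ib_j\le4N(s)$, because either $i=0$ or $b_i<2N(s)$. By Lemma~\ref{l:sums},
\[
\sum_{j=1}^J\min\{b_j,|\Delta_j|\}
\le\sum_{j=1}^ib_j+\sum_{j>i}|\Delta_j|
\le4N(s)+2Ks\le4F(K).
\]
Lemma~\ref{l:cost}, the inequality $F(2)\le F(K)$ and Theorem~\ref{t:lower} give the bound on the expected cost. The last assertion follows from Markov's inequality.
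\end{proof}

\subsection{The need for randomization and for a second round}

By Theorem~\ref{t:lower}, a deterministic one-round learner is optimal up to a constant factor when $K\ge2$ is known. This fails when $K$ is unknown.

\begin{theorem}\label{t:sep}
On every tree, a deterministic one-round learner attains $O(n^{1/3})\cdot\opt_2$. For infinitely many $n$ there is a tree on which every deterministic learner, and every one-round learner, that attains $r\cdot\opt_2$ has $r=\Omega(n^{1/3})$.
\end{theorem}

\begin{proof}
For the upper bound let $r=n^{1/3}$ and $K=\max\{\Phi(Y),2\}$. If $F(2)\le r$, predict from $L(s_0)$. The cost is at most $r+\min\{n,Kr\}\le2rF(K)$, because $F(K)\ge\min\{n,K\}$.

If $F(2)>r$, predict from $L(s)$, where $s$ is the least element of $\Sigma$ with $N(s)\le rF(2)$. Let $s^*$ achieve the minimum in $F(K)$. If $s^*\ge s$, then $m\le Ks\le F(K)$. If $s^*<s$, then $F(K)\ge N(s^*)>r^2$, so $m\le n\le rF(K)$. The cost is again at most $2rF(K)$, and Theorem~\ref{t:lower} applies.

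For the lower bound take the tree of the introduction, with $\ell\ge2$ and $n=\ell^3+1$. Predicting from the root gives $\opt(2)\le3\ell$. Predicting from the root and all centers gives $\opt(\ell^2)\le3\ell^2$.

Suppose a learner attains $r\cdot\opt_2$ with $r\le\ell/20$. On $\emptyset$, with probability at least $3/4$, its cost is at most $3\ell^2/20$, and then at least half the stars receive no query. A union of stars has cutsize at most $\ell^2$, so the cost allowed on it is at most $3\ell^3/20$.

If the learner is deterministic, let $Y$ be the union of the stars that it does not query on $\emptyset$. The run is unchanged, and it makes at least $\ell^3/2-3\ell^2/20>3\ell^3/20$ mistakes.

If it is a one-round learner, include each star in $Y$ independently with probability $1/2$. Condition on the random bits and on the labels of the stars that receive a query. The output is then fixed, and the number of mistakes on the other stars is distributed symmetrically about half their total size. Hence $m\ge\ell^3/4$ with overall probability at least $3/8$. On some $Y$ the learner therefore exceeds the allowed cost with probability more than $1/4$.
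\end{proof}

\section{On the calibration of general graphs}

Let $G$ now be any connected graph. Its attainable profiles are governed by the following quantity.

\begin{definition}
For a profile $h$, a set $S\subseteq V$ is \textbf{$h$-heavy} if $|S|>h(\Phi(S))$. The \textbf{packing number} $\nu(h)$ is the largest number of pairwise disjoint $h$-heavy sets.
\end{definition}

We show that, up to a universal constant factor, $h$ is attainable exactly when
\[
h\ge\opt\qquad\text{and}\qquad\nu(h)\le h(0).
\]

\subsection{Hidden sets}

A learner cannot afford to overlook a heavy set, so it must search for such sets even when the labeling is constant. This is the usual mechanism behind lower bounds for adaptation; see, for instance,~\cite{lc}.

\begin{lemma}\label{l:hide}
Let $S_0=\emptyset$ and let $S_1,\dots,S_t$ be disjoint. Suppose that for each $i\ge0$ a given learner has cost at most $c_i$ on $S_i$ with probability at least $3/4$. If $|S_i|>c_0+c_i$ for all $i\ge1$, then $t\le2c_0$.
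\end{lemma}

\begin{proof}
Use the same random bits on all labelings, and let $A_i$ be the event that the cost on $S_i$ is at most $c_i$. For $i\ge1$, if $A_0\cap A_i$ occurs, then the run on $\emptyset$ queries a node of $S_i$. Otherwise both runs would output the same $Z$, giving $|S_i|\le|Z|+|Z\sd S_i|\le c_0+c_i$. So at most $c_0$ of the $t$ events $A_0\cap A_i$ occur simultaneously. Each has probability at least $1/2$.
\end{proof}

\subsection{Checking a proposed labeling}

For the converse we must check an arbitrary proposal $Z$, and accept it when it is nearly right. The possible error sets $Y\sd Z$ may overlap heavily and have large cutsize. The next lemma relates them to disjoint heavy sets. It rests on an uncrossing step from min-max graph partitioning~\cite{st}, which Bansal et al.~\cite{bansal} also combine with random sampling.

\begin{lemma}\label{l:uncross}
Let $Z,Y_1,\dots,Y_t\subseteq V$. Put $B_i=Y_i\sd Z$ and $P_i=B_i\setminus\bigcup_{j\ne i}B_j$. At most $2\nu(h)$ indices $i$ satisfy $|P_i|>2h(\Phi(Y_i))$.
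\end{lemma}

\begin{proof}
Checking each edge shows that, for all $S,S'\subseteq V$,
\begin{equation}\label{e:posi}
\Phi(S\setminus S')+\Phi(S'\setminus S)\le\Phi(S)+\Phi(S').
\end{equation}
Start with $S_i=Y_i$ for all $i$. If two of the sets intersect, then by~\eqref{e:posi} their intersection can be removed from one of them without increasing its cutsize. Repeat until the sets are disjoint.

A node of $P_i\setminus Z$ lies in $Y_i$ and in no other $Y_j$, so it is never removed. If $|P_i\setminus Z|>h(\Phi(Y_i))$, the final set $S_i$ is therefore $h$-heavy. This happens for at most $\nu(h)$ indices.

A node of $P_i\cap Z$ lies in $V\setminus Y_i$ and in no other $V\setminus Y_j$. The same argument, applied to the complements, shows that $|P_i\cap Z|>h(\Phi(Y_i))$ for at most $\nu(h)$ indices.
\end{proof}

Fix a profile $h$ and an integer $\nu\ge\nu(h)$, and put $W=64\nu+16$. Given $Z\subseteq V$ and $b>0$, call a labeling $Y$ \textbf{near} if $|Y\sd Z|\le b$, and \textbf{far} if
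\[
|Y\sd Z|>8b+4h(\Phi(Y)).
\]
For a function $x$ on $V$ we write $x(S)=\sum_{v\in S}x(v)$.

\begin{lemma}\label{l:weights}
For every $Z$ and $b$ there is $x:V\to[0,1/b]$ with $x(V)\le W$ such that $x(Y\sd Z)\ge2$ for every far $Y$.
\end{lemma}

\begin{proof}
We may assume that far labelings exist. The functions $x:V\to[0,1/b]$ with $x(V)\le W$ form a compact convex set. By the minimax theorem, it suffices to fix a distribution over far labelings $Y$ and to find $x$ in this set with $\E[x(Y\sd Z)]\ge2$. Let
\[
t=4\nu+1,\qquad f(v)=\Pr[v\in Y\sd Z],\qquad H=\Bigl\{v:f(v)\ge\frac1{8t}\Bigr\}.
\]

\noindent\textbf{Claim.} $f(H)\ge2b$.

\smallskip\noindent
\textsl{Proof of Claim.} Suppose not. Draw $Y_1,\dots,Y_t$ independently, and define $B_i$ and $P_i$ as in Lemma~\ref{l:uncross}. Fix $i$. Since $\E|B_i\cap H|=f(H)<2b$, we have $|B_i\cap H|\le8b$ with probability at least $3/4$.

Given $B_i$, each node of $B_i\setminus H$ lies in some other $B_j$ with probability at most $1/8$. By Markov's inequality, at least half of $B_i\setminus H$ lies in $P_i$ with probability at least $3/4$. As $Y_i$ is far, with probability at least $1/2$ we have
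\[
|P_i|\ge\frac{|B_i|-8b}{2}>2h(\Phi(Y_i)).
\]
The expected number of such indices is at least $t/2>2\nu$. This contradicts Lemma~\ref{l:uncross} and proves the claim.

\smallskip
Let $x$ equal $2/f(H)$ on $H$ and zero elsewhere. The claim gives $x\le1/b$. The definition of $H$ gives $x(V)=2|H|/f(H)\le16t=W$. Finally, $\E[x(Y\sd Z)]=\sum_vx(v)f(v)=2$.
\end{proof}

These weights give a test whose number of queries depends on neither $n$ nor $b$.

\begin{lemma}\label{l:test}
For every $Z$, $b$ and integer $k\ge1$, there is a one-round test with at most $kW$ queries that accepts each near labeling and rejects each far labeling, in both cases with probability at least $1-e^{-k/16}$.
\end{lemma}

\begin{proof}
Take $x$ from Lemma~\ref{l:weights} and make $kW$ independent trials. A trial queries $v$ with probability $x(v)/W$, and queries nothing with the remaining probability. Accept if at most $3k/2$ trials find a mistake of $Z$.

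The number of such trials is binomial with mean $k\,x(Y\sd Z)$. This mean is at most $k$ if $Y$ is near, and at least $2k$ if $Y$ is far. By the Chernoff bounds, the error probabilities are at most $e^{-k/12}$ and $e^{-k/16}$, respectively.
\end{proof}

\subsection{The attainable profiles}

We now use this test in place of uniform validation in the standard scheme that alternates learning and checking with growing budgets~\cite{lmr}.

\begin{theorem}\label{t:main}
There is a universal constant $C$ such that the following holds for every graph and every profile $h$.
\begin{itemize}
\item[(a)] If $h$ is attainable, then $h\ge\opt$ and $\nu(2h)\le2h(0)$.
\item[(b)] If $h\ge\opt$, then the profile $K\mapsto C\bigl(h(K)+\nu(h)\bigr)$ is attainable.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The inequality $h\ge\opt$ follows from the definitions. A $2h$-heavy set $S$ has $|S|>h(0)+h(\Phi(S))$, so Lemma~\ref{l:hide} gives the second inequality.

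(b) Let $\nu=\nu(h)$, let $\lambda\ge3$ be an integer, and put
\[
b_j=2^j\bigl(h(0)+\lambda(\nu+1)\bigr).
\]
Let $K_j$ be the largest $K\le|E|$ with $h(K)\le b_j$. The learner runs stages $j=0,1,\dots$, each with fresh random bits.
\begin{enumerate}
\item Run a learner achieving $\opt(K_j)$, and call its output $Z_j$. If it tries to exceed $b_j$ queries, stop it and set $Z_j=\emptyset$.
\item Apply Lemma~\ref{l:test} to $Z_j$ with $b=b_j$ and $k=16(j+\lambda)$. If the test accepts, output $Z_j$ and halt.
\end{enumerate}
Fix $Y$, and let $j^*$ be the stage at which the learner halts.

The test in stage $j$ makes at most $16\lambda2^j\cdot64(\nu+1)\le1024b_j$ queries, so $q\le2050\,b_{j^*}$. The probability that some stage accepts while $Y$ is far is at most $\sum_{j\ge0}e^{-(j+\lambda)}\le2e^{-\lambda}$. Outside this event,
\begin{equation}\label{e:total}
q+m\le2058\,b_{j^*}+4h(\Phi(Y)).
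\end{equation}

Let $i$ be the least index with $b_i\ge h(\Phi(Y))$. For $j\ge i$ we have $\Phi(Y)\le K_j$ and $\opt(K_j)\le b_j$, so $Y$ is near in stage $j$ with probability at least $3/4$. Given that this stage is reached, it fails to halt with probability at most $1/4+e^{-3}<1/3$. Therefore the learner halts almost surely, and
\begin{equation}\label{e:stage}
\E[b_{j^*}]\le b_i\sum_{u\ge0}(2/3)^u=3b_i\le6h(\Phi(Y))+3\lambda(\nu+1).
\end{equation}
The last step uses $b_i\le\max\{b_0,2h(\Phi(Y))\}$.

Take $\lambda=3$. Then~\eqref{e:total} fails with probability less than $1/8$, and $b_{j^*}$ exceeds eight times its expectation with probability at most $1/8$. Since $h\ge1$, this proves (b).
\end{proof}

\begin{remark}\label{r:exp}
Taking $\lambda=3+\lceil\ln n\rceil$ in~\eqref{e:total} and~\eqref{e:stage}, and using $m\le n$, gives expected cost $O\bigl(h(\Phi(Y))+(\nu(h)+1)\log n\bigr)$.
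\end{remark}

\begin{remark}
The proof uses only $\Phi\ge0$, $\Phi(\emptyset)=0$, symmetry under complement, and~\eqref{e:posi}. So Theorem~\ref{t:main} also holds, with profiles defined on the set of values of $\Phi$, for weighted cuts and for the symmetric submodular functions of~\cite{gb11}.

It fails for arbitrary nested hypothesis classes. Take $t$ sets, each with $t^2$ points of its own, and give every pair of them one further common point. Assign complexity $0$ to $\emptyset$, complexity $1$ to these sets, and complexity $2$ to all others. The profile with $h(0)=1$, $h(1)=t$ and $h(2)=n$ satisfies $h\ge\opt$ and $\nu(h)=1$. But a point lies in at most two of the $t$ sets, so the proof of Lemma~\ref{l:hide} shows that attaining $rh$ requires $r\ge t/4$.
\end{remark}

\begin{remark}\label{r:floor}
On a line, $\opt(1)=O(\log n)$ by binary search, and $\opt(2)\le F(2)=O(\sqrt n)$. Suppose that $h(K)=r\cdot\opt(\max\{K,1\})$ is attainable. Intervals of a suitable length $O(r\sqrt n)$ are $2h$-heavy, so Theorem~\ref{t:main}(a) gives $r=\Omega(n^{1/4}/\sqrt{\log n})$. Thus the value $2$ in Theorem~\ref{t:tree} cannot be lowered.
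\end{remark}

\subsection{The price of calibration}

Define
\[
\rho^*(G)=\inf\{r\ge1:\nu(r\cdot\opt_2)\le r\cdot\opt(2)\}.
\]
The left side of the inequality is nonincreasing in $r$ and the right side is increasing. Applying Theorem~\ref{t:main} to $h=r\cdot\opt_2$ determines the price of every graph.

\begin{corollary}\label{c:price}
For every graph, $\frac12\rho^*(G)\le\rho(G)\le2C\rho^*(G)$.
\end{corollary}

We evaluate this formula in two cases.

\begin{corollary}
On every graph and for every $r\ge4$, the profile $K\mapsto C\bigl(r\cdot\opt(K)+8\sqrt{n/r}\bigr)$ is attainable. Hence $\rho(G)=O(n^{1/3})$. For infinitely many $n$ there is a graph with $\rho(G)=\Omega(n^{1/3})$.
\end{corollary}

\begin{proof}
Take disjoint $(r\cdot\opt)$-heavy sets, and put a set $S$ in class $j$ if $2^j\le\opt(\Phi(S))<2^{j+1}$. The sets of class $j$ have more than $r2^j$ nodes, so there are at most $n/(r2^j)$ of them. If $K$ is their largest cutsize, they also have more than $2\opt(K)$ nodes. Lemma~\ref{l:hide}, applied to a learner achieving $\opt(K)$, shows that there are at most $2^{j+2}$ of them. Summing two geometric series,
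\[
\nu(r\cdot\opt)\le\sum_{j\ge0}\min\Bigl\{2^{j+2},\frac{n}{r2^j}\Bigr\}\le8\sqrt{n/r}.
\]
Theorem~\ref{t:main}(b) gives the first assertion, and $r=4n^{1/3}$ gives the second.

For the last, take $\ell\ge3$ cliques of $\ell^2$ nodes, and join each to a common root by three edges. A labeling of cutsize at most three is constant on every clique. So $\opt(3)\le\ell+1$ and $\opt(2)=1$. For $r\le\ell-1$ all $\ell$ cliques are $(r\cdot\opt_2)$-heavy, and thus $\rho^*(G)\ge\ell-1$.
\end{proof}

\begin{corollary}
For fixed $d\ge2$, the grid $\{1,\dots,\ell\}^d$ with $n=\ell^d$ nodes has price of calibration $\Theta(n^{1/(d+3)})$.
\end{corollary}

\begin{proof}
Constants may depend on $d$. Let $g(K)=(nK^d)^{1/(d+1)}$. We first show that, for $1\le K\le n$,
\begin{equation}\label{e:grid}
\opt(K)=O\bigl(g(K)\bigr)
\qquad\text{and}\qquad
\opt(K)=\Omega\bigl(\min\{K^{d/(d-1)},g(K)\}\bigr).
\end{equation}
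The upper bound also holds trivially for $K>n$.

For the upper bound let $a=\lceil(n/K)^{1/(d+1)}\rceil\le\ell$. Partition the grid into boxes with sides between $a$ and $2a$. In each box $Q$, query a uniformly random node and copy its label. The expected number of mistakes in $Q$ is the number of ordered pairs in $Q$ with different labels, divided by $|Q|$.

Join each ordered pair by the path that corrects the coordinates in order. An edge of $Q$ lies on at most $a|Q|$ of these paths, and the path of a pair with different labels contains a cut edge. So the expected cost is at most $n/a^d+aK=O(g(K))$, and Markov's inequality applies.

For the lower bound we may assume $K\ge2d$. Let
\[
a=\Bigl\lfloor\min\bigl\{(K/(2d))^{1/(d-1)},\,(n/K)^{1/(d+1)}\bigr\}\Bigr\rfloor.
\]
The grid has $\Omega(n/a^d)=\Omega(Ka)$ disjoint cubes of side $a$, each of cutsize at most $2da^{d-1}\le K$. Lemma~\ref{l:many} gives $\opt(K)=\Omega(Ka)$, which proves~\eqref{e:grid}.

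By the edge-isoperimetric inequality of Bollob\'as and Leader~\cite{bl}, every $S$ with $|S|\le n/2$ has $\Phi(S)\ge|S|^{(d-1)/d}$. In particular, a labeling of cutsize at most two has at most four nodes with the minority label. A majority vote over nine nodes then shows that $\opt(2)=O(1)$.

By the same inequality and~\eqref{e:grid}, a set $S$ of size $\sigma\le n/2$ has
\[
\opt_2(\Phi(S))=\Omega\bigl(\min\{\sigma,(n\sigma^{d-1})^{1/(d+1)}\}\bigr).
\]
So once $r$ exceeds a constant, such a set can be $(r\cdot\opt_2)$-heavy only if $\sigma=\Omega(r^{(d+1)/2}\sqrt n)$. Conversely, a cube of size $\sigma$ has cutsize at most $2d\sigma^{(d-1)/d}$. By~\eqref{e:grid} it is heavy once $\sigma$ exceeds a constant times $r^{(d+1)/2}\sqrt n$. Hence
\[
\nu(r\cdot\opt_2)=\Theta\bigl(\sqrt n\,r^{-(d+1)/2}\bigr)
\]
whenever $r$ and $\sqrt n\,r^{-(d+1)/2}$ both exceed a constant. This crosses $r\cdot\opt(2)$ at $r=\Theta(n^{1/(d+3)})$, and Corollary~\ref{c:price} concludes the proof.
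\end{proof}

\section{Efficient implementation}

On a tree, each set $L(s)$ takes one traversal to compute, and $|\Sigma|=O(\log n)$. There are $O(\log n)$ levels. One traversal of $T\setminus L_j$ finds the anchors of level $j$, and one scan of the nodes finds and samples $D_j$. So \calib\ runs in time $O(n\log n)$.

On a general graph, the learner of Theorem~\ref{t:main} needs the weights of Lemma~\ref{l:weights}, which solve a linear program with exponentially many constraints. We can find suitable weights efficiently at the expense of a polylogarithmic factor in the cutsize.

R\"acke and Shah~\cite{rs} construct in polynomial time an edge-weighted tree $R$ with leaf set $V$ such that, for all $Y\subseteq V$,
\[
\Phi(Y)\le\Phi_R(Y)\le\alpha\,\Phi(Y),
\qquad\alpha=O(\log^{3/2}n\,\log\log n).
\]
Here $\Phi_R(Y)$ is the least weight of a set of edges of $R$ separating $Y$ from $V\setminus Y$. Since $G$ is connected, all weights are at least one. Rounding them up and capping them at $|E|$ at most doubles $\alpha$. We may therefore assume that the weights are integers in $[1,|E|]$ and that $\alpha$ is an integer.

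\begin{theorem}
Let $h$ be a polynomial-time computable integer profile with $\nu(h)\le h(0)$. Suppose that a polynomial-time learner, given $K$, has cost at most $h(K)$ with probability at least $3/4$ on each $Y$ with $\Phi(Y)\le K$. Then a polynomial-time learner that is not given $K$ attains $K\mapsto O(h(\alpha K))$.
\end{theorem}

\begin{proof}
Run the stages of Theorem~\ref{t:main}(b) with the given learner and with $\nu=h(0)$. If a stage with $b_j\ge n$ is reached, query all nodes and halt.

In Lemma~\ref{l:weights}, require $x(Y\sd Z)\ge2$ only for those $Y$ with
\[
|Y\sd Z|>8b+4h(\Phi_R(Y)).
\]
These labelings are far, so the linear program is still feasible.

To find a violated constraint, consider the two-colorings of all nodes of $R$, and let $Y$ be the set of leaves of the first color. For each pair $(u,k)$, compute the least value of $x(Y\sd Z)$ over the colorings with $|Y\sd Z|=u$ and cut weight $k$. All three quantities are additive over the tree, and $u$ and $k$ are polynomially bounded. So a bottom-up dynamic program that also records the color of the current node computes these values in polynomial time.

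As $h$ is nondecreasing, a constraint is violated exactly when some pair with $u>8b+4h(k)$ has value below $2$. The ellipsoid method therefore finds $x$ in polynomial time. The analysis is unchanged, except that the last term of~\eqref{e:total} becomes $4h(\Phi_R(Y))\le4h(\alpha\Phi(Y))$.
\end{proof}

\section{Conclusions and open problems}

We have determined, up to a universal constant, which bounds on queries plus mistakes can be guaranteed on a given graph without knowing the cutsize. The only obstruction, beyond those present when the cutsize is known, is a large family of disjoint heavy sets. On trees this obstruction costs only a constant factor, and two rounds of queries suffice. On the planar grid it already costs a factor $\Theta(n^{1/5})$.

Our result for general graphs is a reduction to the case of known cutsize, and it does not provide an efficient learner achieving $\opt(K)$. Two further questions remain. The learner of Theorem~\ref{t:main} uses a number of stages that grows with the cost, and we do not know whether a constant number suffices. We also do not know how far the logarithm in the expected cost bound of Remark~\ref{r:exp} can be reduced.

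\begin{thebibliography}{99}

\bibitem{afshani} P.~Afshani, E.~Chiniforooshan, R.~Dorrigiv, A.~Farzan, M.~Mirzazadeh, N.~Simjour, and H.~Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. In \emph{COCOON}, 2007.

\bibitem{bhv} M.-F.~Balcan, S.~Hanneke, and J.~Wortman Vaughan. The true sample complexity of active learning. \emph{Machine Learning}, 80:111--139, 2010.

\bibitem{bansal} N.~Bansal, U.~Feige, R.~Krauthgamer, K.~Makarychev, V.~Nagarajan, J.~Naor, and R.~Schwartz. Min-max graph partitioning and small set expansion. In \emph{FOCS}, 2011.

\bibitem{bl} B.~Bollob\'as and I.~Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica}, 11:299--314, 1991.

\bibitem{cgvz} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella. Active learning on trees and graphs. In \emph{COLT}, 2010. arXiv:1301.5112.

\bibitem{clm} V.~Cohen-Addad, S.~Lattanzi, and S.~Meierhans. Algorithms and hardness for active learning on graphs. In \emph{ICML}, 2025.

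\bibitem{dnz} G.~Dasarathy, R.~Nowak, and X.~Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. In \emph{COLT}, 2015.

\bibitem{ds} C.~Dimitrakakis and C.~Savu-Krohn. Cost-minimising strategies for data labelling: optimal stopping and active learning. arXiv:0708.1242, 2007.

\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617, 2008.

\bibitem{gb09} A.~Guillory and J.~Bilmes. Label selection on graphs. In \emph{NIPS}, 2009.

\bibitem{gb11} A.~Guillory and J.~Bilmes. Active semi-supervised learning using submodular functions. In \emph{UAI}, 2011.

\bibitem{gkr} A.~Gupta, A.~Kumar, and T.~Roughgarden. Simpler and better approximation algorithms for network design. In \emph{STOC}, 2003.

\bibitem{hanneke} S.~Hanneke. Adaptive rates of convergence in active learning. In \emph{COLT}, 2009.

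\bibitem{jmp} J.~John, S.~Meierhans, and M.~Probst Gutenberg. An approximation algorithm for graph label selection. In \emph{ICML}, 2026. arXiv:2605.18623.

\bibitem{km} S.~Kundu and J.~Misra. A linear tree partitioning algorithm. \emph{SIAM Journal on Computing}, 6:151--154, 1977.

\bibitem{lmr} N.~Linial, Y.~Mansour, and R.~L.~Rivest. Results on learnability and the Vapnik--Chervonenkis dimension. \emph{Information and Computation}, 90:33--49, 1991.

\bibitem{lc} A.~Locatelli and A.~Carpentier. Adaptivity to smoothness in $X$-armed bandits. In \emph{COLT}, 2018.

\bibitem{rs} H.~R\"acke and C.~Shah. Improved guarantees for tree cut sparsifiers. In \emph{ESA}, 2014.

\bibitem{st} Z.~Svitkina and \'E.~Tardos. Min-max multiway cut. In \emph{APPROX}, 2004.

\end{thebibliography}

\end{document}
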